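# When does pooling demand help a one-shot retailer? Sharp width inequalities for log-concave densities and their applications to newsvendor problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Serving several markets from one stock never raises the optimal expected cost of a newsvendor. This paper asks whether the same holds in the passive and apprehensive bilevel models of one-shot decision theory. The answer depends on the width of the interval on which the demand density is at least α times its maximum. We prove that this width is subadditive for sums of independent symmetric log-concave demands if and only if α ≤ α\* = 0.28466…. For two independent log-concave demands and every α, we find the best constant in the corresponding inequality, with and without symmetry. The full width at half maximum of the sum is at most 1.7647… times the sum of the two widths, and at most 1.2106… times that sum under symmetry. These results give the exact worst-case effect of pooling two such markets on the apprehensive retailer. They also give conditions under which pooling symmetric markets of a common shape cannot hurt the passive retailer.

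**Keywords** Bilevel programming · One-shot decision theory · Newsvendor problem · Risk pooling · Log-concave density · Full width at half maximum

## 1 Introduction

In the newsvendor problem, an order $x$ is placed before a demand $y$ is observed. The resulting regret is

$$\ell(x,y):=c_o(x-y)_+ + c_u(y-x)_+, \tag{1.1}$$

where $c_o,c_u>0$ are the unit losses from a surplus and from a shortage.

The one-shot decision theory (Guo 2011; Guo and Ma 2014) evaluates an order at a single demand, called its focus point. Zhu and Guo (2017) reduced four bilevel models of this theory to single level or min–max problems and applied them to a market with normal demand. Let $D$ be the range of demand, let $g:D\to[0,1]$ be the normalized density, and let $f(x,y)\in[0,1]$ be a satisfaction level that decreases with $\ell(x,y)$. Their two pessimistic models are as follows.

- Model III (passive retailer):
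$$\max_{x\in D}\ \min_{y\in S_3(x)} f(x,y),\qquad S_3(x):=\operatorname*{argmax}_{y\in D}\ \min\{g(y),1-f(x,y)\}. \tag{1.2}$$
- Model IV (apprehensive retailer):
$$\max_{x\in D}\ \min_{y\in S_4(x)} f(x,y),\qquad S_4(x):=\operatorname*{argmax}_{y\in D}\ \min\{1-g(y),1-f(x,y)\}. \tag{1.3}$$

We call the regret at an optimal order and its worst focus point the *focal regret*. It is measured in money, so it can be added over markets. In the two optimistic models it is always zero.

Suppose that several independent markets may be served from one stock. Is the focal regret of the pooled market at most the sum of the separate focal regrets?

For expected regret the answer is always yes, because $\ell$ is subadditive. The size of the saving has been studied since Eppen (1979); see Corbett and Rajaram (2006) and Bimpikis and Markakis (2016). Pooling can raise the order quantity (Yang and Schrage 2009), but it cannot raise the optimal expected cost.

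This argument does not apply to (1.2) and (1.3), since the focus point of a total demand need not be a sum of focus points. We shall see that the focal regret is proportional to the width of a level set of the density. The question is therefore how this width behaves under convolution.

Other measures of spread have been examined in this way. For symmetric log-concave laws, the effect of diversification on quantiles goes back to Proschan (1965); see also Ibragimov (2009). Ball et al. (2016) studied triangle inequalities for the exponential of the entropy. Those quantities are defined by integrals, whereas the width is defined by ratios of values of the density. We know of no earlier sharp bound for it, and of no analysis of pooling in Models III and IV.

Let $t^*=1.25643\ldots$ be the positive root of $e^t=1+2t$, and put

$$\alpha^*:=e^{-t^*}=0.28466\ldots. \tag{1.4}$$

For independent log-concave demands we prove the following.

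- With symmetry, the width at relative height $\alpha$ is always subadditive, for any number of summands, exactly when $\alpha\le\alpha^*$.
- Without symmetry, subadditivity fails at every level.
- For two demands, the worst case is given by Laplace densities in the symmetric class and by exponential densities in general. The best constants have closed forms, except in the general class with $\alpha<\alpha^*$, where the constant is the supremum of a function of one variable.

The proof uses the classical variation diminishing property of log-concave kernels (Karlin 1968) twice. It first straightens each log-density along two tangent lines. It then yields a differential inequality for the convolution.

Section 2 proves the width inequalities. Section 3 applies them to Models III and IV and gives a numerical example. Section 4 states what remains open.

## 2 The width of a pooled demand

Throughout this section, $\alpha\in(0,1)$ and $t:=\ln(1/\alpha)$. Log-concave functions are taken upper semicontinuous.

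**Definition 2.1** Let $p$ be a positive multiple of a unimodal density on $\mathbb R$ that attains its maximum. Its *width* $w_p(\alpha)$ is the length of the interval

$$I_p(\alpha):=\{x : p(x)\ge\alpha\max p\}.$$

If $p$ is log-concave, then $w_p(e^{-t})$ is positive, nondecreasing and concave in $t$. Hence it is continuous, and $w_p(e^{-t})/t$ is nonincreasing. We also use the fact that a convolution of log-concave densities is log-concave (Ibragimov 1956).

The lemmas are proved under the following assumption, which is removed in Theorem 2.1.

**Assumption 2.1** The functions $p=e^{-V}$ and $q=e^{-W}$ are integrable. The functions $V$ and $W$ are convex, nonnegative and Lipschitz on $\mathbb R$, and $V(0)=W(0)=0$.

### 2.1 Two explicit families

For $a,b>0$ and $\sigma\in\mathbb R$, define

$$h_{a,b}(\sigma):=\frac{ae^{-\sigma/a}-be^{-\sigma/b}}{a-b}\quad(a\ne b),\qquad h_{a,a}(\sigma):=\Big(1+\frac\sigma a\Big)e^{-\sigma/a}. \tag{2.1}$$

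This function satisfies

$$h+ah'=e^{-\sigma/b},\qquad h(0)=1. \tag{2.2}$$

It increases on $(-\infty,0]$ and decreases on $[0,\infty)$. We write

$$\{\sigma: h_{a,b}(\sigma)\ge\alpha\}=[-L(a,b),\,R(a,b)].$$

The functions $L$ and $R$ are positively homogeneous of degree one. Put $u_+:=R(1,1)$ and $u_-:=L(1,1)$. Then $u_+$ and $-u_-$ are the two roots of $(1+u)e^{-u}=\alpha$, and $u_-<1$.

Direct integration gives two examples.

- The Laplace functions $e^{-|x|/a}$ and $e^{-|x|/b}$ have widths $2ta$ and $2tb$. Their convolution is proportional to $h_{a,b}(|s|)$ and has width $2R(a,b)$.
- The exponential functions $e^{-x/a}$ and $e^{-x/b}$ on $[0,\infty)$ have widths $ta$ and $tb$. Their convolution is proportional to a translate of $\max\{h_{a,b},0\}$ and has width $L(a,b)+R(a,b)$.

The worst ratios within these two families are

$$C_s(\alpha):=\sup_{a,b>0}\frac{R(a,b)}{t(a+b)},\qquad C(\alpha):=\sup_{a,b>0}\frac{L(a,b)+R(a,b)}{t(a+b)}. \tag{2.3}$$

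For $\sigma>0$, $h_{a,b}(\sigma)$ is the tail probability of a weighted sum of two exponential variables. Extremal problems for such tails were studied by Bock et al. (1987) and Székely and Bakirov (2003). We prove the elementary case that we need.

**Lemma 2.1** *We have*

$$C_s(\alpha)=\max\Big\{1,\frac{u_+}{2t}\Big\}, \tag{2.4}$$

*and $C_s(\alpha)=1$ if and only if $\alpha\le\alpha^*$. Moreover,*

$$C(\alpha)=\frac{u_++u_-}{2t}\quad\text{for }\alpha\ge\alpha^*,\qquad 1<C(\alpha)<1+\frac1{2t}\quad\text{for }\alpha<\alpha^*. \tag{2.5}$$

*Proof* By homogeneity and symmetry, take $a=(1+z)/2$ and $b=(1-z)/2$ with $0\le z<1$. Fix $\sigma\ne0$ and write $H(z):=h_{a,b}(\sigma)$. The function $\chi(v):=(1+\sigma/v)e^{-\sigma/v}$ is the derivative of $ve^{-\sigma/v}$. Hence, for $z>0$,

$$H(z)=\frac1z\int_0^z\psi(\zeta)\,d\zeta,\qquad \psi(\zeta):=\frac12\Big[\chi\Big(\frac{1+\zeta}2\Big)+\chi\Big(\frac{1-\zeta}2\Big)\Big].$$

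We have $\chi'(v)=\sigma^2v^{-3}e^{-\sigma/v}$. Comparing the logarithms of $\chi'$ at the two points shows that $\psi'(\zeta)$ has the sign of $2\sigma/3-m(\zeta)$, where

$$m(\zeta):=\frac{(1-\zeta^2)\operatorname{artanh}\zeta}{\zeta}=1-\sum_{j\ge1}\frac{2\zeta^{2j}}{4j^2-1}.$$

The function $m$ is positive and decreasing on $(0,1)$. Also,

$$z^2H'(z)=\int_0^z\zeta\psi'(\zeta)\,d\zeta .$$

If $\sigma<0$, it follows that $H$ is decreasing. If $\sigma>0$, then $\psi'$ changes sign at most once, from negative to positive, and so does $H'$. In that case $H$ is bounded by the larger of its limits at $0$ and $1$. Thus, for $a+b=1$,

$$h_{a,b}(\sigma)\le\begin{cases}(1+2\sigma)e^{-2\sigma}, & \sigma\le0,\\ \max\{(1+2\sigma)e^{-2\sigma},\,e^{-\sigma}\}, & \sigma\ge0.\end{cases}$$

Consequently,

$$\sup_{a+b=1}L(a,b)=\frac{u_-}2,\qquad \sup_{a+b=1}R(a,b)=\max\Big\{\frac{u_+}2,\,t\Big\}. \tag{2.6}$$

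The values $u_\pm/2$ are attained at $a=b$, and the value $t$ is approached as $b\to0$. This proves (2.4).

Next, $u_+\le2t$ is equivalent to $(1+2t)e^{-2t}\le e^{-t}$, that is, to $t\ge t^*$. For $\alpha\ge\alpha^*$, both suprema in (2.6) are attained at $a=b$, which gives the formula in (2.5). For $\alpha<\alpha^*$, (2.6) gives $C\le1+u_-/(2t)<1+1/(2t)$.

Finally, let $a=1>b$. Since $h_{1,b}(\sigma)\ge e^{-\sigma}$ for $\sigma\ge0$, we have $R(1,b)\ge t$. Since

$$h_{1,b}(-2tb)=\frac{e^{2tb}-be^{2t}}{1-b}\to1\quad\text{as } b\to0,$$

we have $L(1,b)\ge2tb$ for small $b$. Hence $L(1,b)+R(1,b)>t(1+b)$ for small $b$, and $C(\alpha)>1$ for every $\alpha$. □

### 2.2 Straightening a log-density

The next lemma is the form of the variation diminishing property that we use.

**Lemma 2.2** *Let $q$ be bounded, positive and log-concave. Let $\varphi$ be integrable, with $\varphi\ge0$ on $(-\infty,x_0)$ and $\varphi\le0$ on $(x_0,\infty)$. Then $(\varphi*q)(s)/q(s-x_0)$ is nonincreasing in $s$.*

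*Proof* By log-concavity, $q(s-x)/q(s-x_0)$ is nonincreasing in $s$ when $x<x_0$ and nondecreasing when $x>x_0$. Multiply by $\varphi(x)$ and integrate. □

Under Assumption 2.1, write $I_p(\alpha)=[-x_-,x_+]$, so that $V(-x_-)=V(x_+)=t$. Let $1/a_+$ and $-1/a_-$ be the slopes of supporting lines of $V$ at $x_+$ and $-x_-$. If $V$ is even, choose $a_+=a_-$. By convexity, $\delta_\pm:=x_\pm-ta_\pm\ge0$, and

$$w_p(\alpha)=\delta_++\delta_-+t(a_++a_-). \tag{2.7}$$

Define the *straightening* $\tilde p:=e^{-\tilde V}$ by $\tilde V(0)=0$ and

$$\tilde V'(x):=\begin{cases}\max\{V'(x),\,1/a_+\}, & x>0,\\ \min\{V'(x),\,-1/a_-\}, & x<0.\end{cases} \tag{2.8}$$

Then $\tilde p$ satisfies Assumption 2.1 and $\tilde p\le p$. If $p$ is even, so is $\tilde p$.

**Lemma 2.3** *Under Assumption 2.1,*

$$w_{p*q}(\alpha)\le w_{\tilde p*q}(\alpha)+\delta_++\delta_-.$$

*Proof* Put $r:=p*q$, $\tilde r:=\tilde p*q$ and $\kappa:=\max r/\max\tilde r$. Since $\tilde p\le p$, we have $\kappa\ge1$. Consider

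$$\varphi(x):=p(x+\delta_+)-\kappa\tilde p(x).$$

For $0\le x\le x_+$, the supporting line at $x_+$ gives

$$V(x+\delta_+)\ge t+\frac{x+\delta_+-x_+}{a_+}=\frac{x}{a_+}=\tilde V(x).$$

For $x\ge x_+$, we have $V(x+\delta_+)\ge V(x)+\delta_+/a_+=\tilde V(x)$. Hence $\varphi\le0$ on $[0,\infty)$.

For almost every $x<0$, we have $\tilde V'(x)\le V'(x)\le V'(x+\delta_+)$. Thus $p(x+\delta_+)/\tilde p(x)$ is nonincreasing on $(-\infty,0]$. It follows that either $\varphi\le0$ everywhere, or $\varphi$ has the sign pattern of Lemma 2.2 for some $x_0\le0$.

Let $\tilde s$ be a maximizer of $\tilde r$. Then

$$(\varphi*q)(\tilde s)=r(\tilde s+\delta_+)-\max r\le0.$$

In both cases we obtain $(\varphi*q)(s)\le0$ for all $s\ge\tilde s$, that is,

$$\frac{r(s+\delta_+)}{\max r}\le\frac{\tilde r(s)}{\max\tilde r}\qquad(s\ge\tilde s).$$

So the right endpoint of $I_r(\alpha)$ exceeds that of $I_{\tilde r}(\alpha)$ by at most $\delta_+$. Reflecting $p$ and $q$ shows that the left endpoint of $I_r(\alpha)$ lies at most $\delta_-$ to the left of that of $I_{\tilde r}(\alpha)$. □

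### 2.3 Comparison with the explicit families

**Lemma 2.4** *Let Assumption 2.1 hold, and let $a_\pm,b_\pm>0$. Suppose that*

- *$V'\ge1/a_+$ and $W'\ge1/b_+$ on $(0,\infty)$;*
- *$V'\le-1/a_-$ and $W'\le-1/b_-$ on $(-\infty,0)$.*

*If $r:=p*q$ has a maximizer $s_0\ge0$, then*

$$r(s_0+\sigma)\le r(s_0)\,h_{a_+,b_+}(\sigma)\qquad(\sigma\ge-s_0), \tag{2.9}$$

$$r(-\sigma)\le r(0)\,h_{a_-,b_-}(\sigma)\qquad(\sigma\ge0). \tag{2.10}$$

*Proof* The function $r$ is continuously differentiable, and

$$k:=r+a_+r'=\big((1-a_+V')p\big)*q.$$

The function $(1-a_+V')p$ is nonnegative on $(-\infty,0)$ and nonpositive on $(0,\infty)$. By Lemma 2.2, $k/q$ is nonincreasing. Moreover, $k(s_0)=r(s_0)>0$, and $q(s)e^{s/b_+}$ is nonincreasing on $[0,\infty)$. Therefore

$$k(s_0+\sigma)\le r(s_0)e^{-\sigma/b_+}\quad(\sigma\ge0),\qquad k(s_0+\sigma)\ge r(s_0)e^{-\sigma/b_+}\quad(-s_0\le\sigma\le0).$$

Put

$$d(\sigma):=e^{\sigma/a_+}\big[r(s_0+\sigma)-r(s_0)h_{a_+,b_+}(\sigma)\big].$$

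By (2.2), $d(0)=0$ and

$$a_+d'(\sigma)=e^{\sigma/a_+}\big[k(s_0+\sigma)-r(s_0)e^{-\sigma/b_+}\big].$$

So $d$ is nondecreasing on $[-s_0,0]$ and nonincreasing on $[0,\infty)$. This proves (2.9).

For (2.10), put $\hat r(\sigma):=r(-\sigma)$ and $\hat k:=\hat r+a_-\hat r'$. Applying Lemma 2.2 to the reflected functions shows that $\hat k(\sigma)/q(-\sigma)$ is nonincreasing. Since $r$ is log-concave and $s_0\ge0$, we have $r'(0)\ge0$, and hence $\hat k(0)\le r(0)$. Thus

$$\hat k(\sigma)\le r(0)\,q(-\sigma)\le r(0)e^{-\sigma/b_-}\qquad(\sigma\ge0).$$

Integrating as before gives (2.10). □

### 2.4 The sharp inequalities

**Theorem 2.1** *Let $p$ and $q$ be log-concave densities on $\mathbb R$, and let $\alpha\in(0,1)$. Then*

$$w_{p*q}(\alpha)\le C(\alpha)\big(w_p(\alpha)+w_q(\alpha)\big). \tag{2.11}$$

*If each of $p$ and $q$ is symmetric about some point, then*

$$w_{p*q}(\alpha)\le C_s(\alpha)\big(w_p(\alpha)+w_q(\alpha)\big). \tag{2.12}$$

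*Both constants are best possible, even among continuous densities.*

*Proof* Widths are unchanged by translations and by positive multiples. So we may write $p=e^{-V}$ and $q=e^{-W}$ with $\min V=V(0)=0$ and $\min W=W(0)=0$. In the symmetric case we take $V$ and $W$ even.

First suppose that Assumption 2.1 holds. Let $a_\pm,\delta_\pm$ be the quantities in (2.7) for $p$, and let $b_\pm,\delta'_\pm$ be those for $q$. Put $\Delta:=\delta_++\delta_-+\delta'_++\delta'_-$ and $r:=\tilde p*\tilde q$. Two applications of Lemma 2.3 give

$$w_{p*q}(\alpha)\le w_r(\alpha)+\Delta. \tag{2.13}$$

After reflecting both functions if necessary, $r$ has a maximizer $s_0\ge0$. By (2.8), Lemma 2.4 applies to $\tilde p$ and $\tilde q$. Inequality (2.9) shows that $I_r(\alpha)\cap[0,\infty)$ has length at most $L(a_+,b_+)+R(a_+,b_+)$. Since $r(0)\le r(s_0)$, inequality (2.10) shows that $I_r(\alpha)\cap(-\infty,0]$ has length at most $R(a_-,b_-)$. By (2.3),

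$$w_r(\alpha)\le C(\alpha)\,t\,(a_++b_++a_-+b_-).$$

Together with (2.7), (2.13) and $C(\alpha)\ge1$, this gives (2.11).

In the symmetric case we can take $s_0=0$. Then (2.9) gives

$$w_r(\alpha)\le2R(a_+,b_+)\le C_s(\alpha)\,t\,(a_++b_++a_-+b_-),$$

and (2.12) follows in the same way.

For general $V$, define

$$V_j(x):=\min_y\{V(y)+j|x-y|\},\qquad p_j:=e^{-V_j},$$

and define $q_j$ likewise. These functions satisfy Assumption 2.1, and the construction preserves evenness. Since $V_j$ increases pointwise to $V$, the compact intervals $I_{p_j}(\alpha)$ decrease to $I_p(\alpha)$. Hence $w_{p_j}(\alpha)\to w_p(\alpha)$, and the same holds for $q$.

By dominated convergence, $p_j\to p$ and $q_j\to q$ in $L^2$. So $p_j*q_j\to p*q$ uniformly. By log-concavity, the open interval $\{p*q>\alpha\max(p*q)\}$ has length $w_{p*q}(\alpha)$. Each of its compact subintervals lies in $I_{p_j*q_j}(\alpha)$ for large $j$. Thus

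$$w_{p*q}(\alpha)\le\liminf_{j\to\infty} w_{p_j*q_j}(\alpha), \tag{2.14}$$

and both inequalities pass to the limit.

By (2.3), the two families of Sect. 2.1 show that the constants cannot be lowered. Laplace densities are continuous. By (2.14), the exponential densities may be replaced by their continuous approximations $p_j$ and $q_j$. □

At $\alpha=1/2$ we have $u_+=1.67834\ldots$ and $u_-=0.76803\ldots$. The best constants for the full width at half maximum are therefore

$$C_s(1/2)=1.2106\ldots,\qquad C(1/2)=1.7647\ldots.$$

**Theorem 2.2** *The inequality*

$$w_{p_1*\cdots*p_n}(\alpha)\le\sum_{i=1}^n w_{p_i}(\alpha) \tag{2.15}$$

*holds for all $n$ and all symmetric log-concave densities $p_1,\dots,p_n$ if and only if $\alpha\le\alpha^*$. For $\alpha>\alpha^*$, it holds for all such densities after the right-hand side is multiplied by $t^*/t$.*

*Proof* Convolution preserves symmetry and log-concavity. For $\alpha\le\alpha^*$, (2.15) therefore follows by induction from (2.12) and $C_s(\alpha)=1$. For $\alpha>\alpha^*$, two identical Laplace densities give the ratio $u_+/(2t)>1$. In this case we still have

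$$w_{p_1*\cdots*p_n}(\alpha)\le w_{p_1*\cdots*p_n}(\alpha^*)\le\sum_i w_{p_i}(\alpha^*)\le\frac{t^*}{t}\sum_i w_{p_i}(\alpha). \qquad □$$

**Remark 2.1** Log-concavity cannot be weakened to the quasi-concavity assumed by Zhu and Guo (2017). Let $\Lambda(x):=(1-|x|)_+$ and $p_j(x):=\Lambda(x)+\Lambda(jx)/\alpha$. These functions are continuous, even and unimodal, and $w_{p_j}(\alpha)\le2/j$. However, $p_j*p_j\to\Lambda*\Lambda$ uniformly, so $w_{p_j*p_j}(\alpha)$ stays bounded away from zero. No finite constant works at any level.

**Remark 2.2** Independence is needed in Theorem 2.2. Let $(S,T)$ be uniform on the hexagon $\{(s,v):|s|\le1,\ |v|\le1-(1-\alpha)|s|\}$. The density of $S$ has width $2$ at level $\alpha$.

The density of $S+\eta T$ at a point $c$ is proportional to the length of the set of $v$ for which $(c-\eta v,v)$ lies in the hexagon. As $\eta\downarrow0$, this length tends to $2$ for $c=0$ and to $\alpha$ for $c=1$. So $S+\eta T$ has width less than $2$ for small $\eta$, and by symmetry so does $S-\eta T$. The demands $(S\pm\eta T)/2$ are jointly log-concave and symmetric. Each has width less than $1$, but their sum has width $2$.

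## 3 Applications to newsvendor problems

Consider a market whose demand has a continuous log-concave density $\rho$ with maximum $\rho_u$. Fix a cut-off $\varepsilon\in(0,1)$, and define

$$D:=I_\rho(\varepsilon),\qquad g(y):=\frac{\rho(y)/\rho_u-\varepsilon}{1-\varepsilon},\qquad f(x,y):=1-\Big(\frac{\ell(x,y)}{\max\{c_o,c_u\}\,w_\rho(\varepsilon)}\Big)^2. \tag{3.1}$$

For normal $\rho$, these are the functions (3.1) and (3.9) of Zhu and Guo (2017). There $c_o$ is the unit revenue minus the salvage price, and $c_u$ is the unit opportunity cost. Put

$$\bar c:=\frac{c_oc_u}{c_o+c_u},\qquad \tau:=\frac{\min\{c_o,c_u\}}{c_o+c_u}\le\frac12,\qquad \beta(\alpha):=\frac{\alpha-\varepsilon}{1-\varepsilon}.$$

Since $w_\rho$ is continuous, positive and nonincreasing, the equation

$$\beta(\alpha)=\Big(\tau\,\frac{w_\rho(\alpha)}{w_\rho(\varepsilon)}\Big)^2 \tag{3.2}$$

has a unique root $\alpha_\rho\in(\varepsilon,1)$. This root satisfies

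$$\alpha_\rho\le\varepsilon+(1-\varepsilon)\tau^2. \tag{3.3}$$

The next lemma evaluates the two-point reductions of Zhu and Guo (2017) in this setting. We give a direct proof.

**Lemma 3.1** *The focal regret is $\bar c\,w_\rho(\varepsilon)$ in Model IV and $\bar c\,w_\rho(\alpha_\rho)$ in Model III.*

*Proof* For an interval $[y_1,y_2]$, the largest regret $\ell(x,y)$ occurs at an endpoint, and

$$\min_x\ \max_{y\in[y_1,y_2]}\ell(x,y)=\bar c\,(y_2-y_1). \tag{3.4}$$

The minimum is attained at $x=(c_oy_1+c_uy_2)/(c_o+c_u)$.

In Model IV, $1-g=1$ at both ends of $D$. Hence every focus point of $x$ maximizes $\ell(x,\cdot)$ over $D$, and (3.4) gives the claim.

In Model III, put $I:=I_\rho(\alpha_\rho)$ and $\beta_0:=\beta(\alpha_\rho)$. By (3.2), the regret $\bar c\,w_\rho(\alpha_\rho)$ corresponds to $1-f=\beta_0$. By (3.4), for every $x$ some endpoint of $I$ has $g=\beta_0$ and $1-f\ge\beta_0$. So every focus point of $x$ has $g\ge\beta_0$ and $1-f\ge\beta_0$, and in particular it lies in $I$. For the minimizer $x$ in (3.4), we have $1-f\le\beta_0$ throughout $I$. This order is therefore optimal, and its focus points have the stated regret. □

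Now consider $n$ independent markets with continuous log-concave densities $\rho_1,\dots,\rho_n$ and common $c_o$, $c_u$ and $\varepsilon$. The pooled market has density $\rho:=\rho_1*\cdots*\rho_n$. Each market, including the pooled one, is modeled by (3.1). For Models III and IV, let $\Pi_3$ and $\Pi_4$ denote the pooled focal regret divided by the sum of the separate focal regrets. Pooling hurts the retailer when this ratio exceeds one.

**Theorem 3.1** *Under these assumptions, the following statements hold.*

(a) *If all markets are symmetric and $\varepsilon\le\alpha^*$, then $\Pi_4\le1$ for every $n$.*

(b) *For $n=2$, the supremum of $\Pi_4$ is $C_s(\varepsilon)$ over symmetric markets and $C(\varepsilon)$ over all markets. In particular, pooling skewed markets can hurt the apprehensive retailer at every cut-off.*

(c) *Suppose that all $\rho_i$ are translates and dilates of one symmetric density. If $\varepsilon+(1-\varepsilon)\tau^2\le\alpha^*$, then $\Pi_3\le1$ for every $n$. This condition holds for all prices when $\varepsilon\le(4\alpha^*-1)/3=0.0462\ldots$.*

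(d) *If $\varepsilon>\alpha^*$, then two identical Laplace markets give $\Pi_3>1$ and $\Pi_4>1$ for all prices.*

*Proof* Put $\Gamma(\alpha):=w_\rho(\alpha)/\sum_iw_{\rho_i}(\alpha)$. By Lemma 3.1, $\Pi_4=\Gamma(\varepsilon)$. So (a) and (b) follow from Theorems 2.1 and 2.2 and Lemma 2.1.

If the markets have a common shape, then (3.2) has the same root $\alpha_1$ for all of them. Lemma 3.1 and (3.2) give two expressions for the passive ratio:

$$\Pi_3=\Gamma(\alpha_1)\,\frac{w_\rho(\alpha_\rho)}{w_\rho(\alpha_1)}=\Gamma(\varepsilon)\,\sqrt{\frac{\beta(\alpha_\rho)}{\beta(\alpha_1)}}.$$

Since $w_\rho$ is nonincreasing and $\beta$ is increasing, one of the two correction factors is at most one and the other is at least one. Thus $\Pi_3$ lies between $\Gamma(\varepsilon)$ and $\Gamma(\alpha_1)$.

In case (c), (3.3) gives $\varepsilon<\alpha_1\le\alpha^*$, so both values are at most one by Theorem 2.2. The last sentence of (c) follows from $\tau^2\le1/4$. In case (d), $\alpha_1>\varepsilon>\alpha^*$, so both values exceed one by Lemma 2.1. □

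The guarantee for all prices in (c) comes from the squared regret in (3.1). It bounds the likelihood degree $g$ of the passive focus point by $1/4$, which is just below $\alpha^*$.

We illustrate the theorem with the data of Zhu and Guo (2017). Their prices give $c_o=5$ and $c_u=3$ (thousand JPY). Their range $[200,800]$, for a normal demand with mean $500$ and standard deviation $200$, corresponds to $\varepsilon=e^{-9/8}\approx0.325$. This is slightly above $\alpha^*$.

Take two independent identical markets, each with this range and cut-off. Table 1 is computed from Lemma 3.1 and the formulas of Sect. 2.1. Its last row is the limit for the continuous approximations of an exponential density.

**Table 1** Total focal regret for two markets (thousand JPY, rounded)

| Demand | Apprehensive, separate | Apprehensive, pooled | Passive, separate | Passive, pooled |
|---|---|---|---|---|
| Normal | 2250 | 1591 | 2026 | 1433 |
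| Laplace | 2250 | 2327 | 1879 | 2033 |
| Exponential (limit) | 2250 | 3190 | 1879 | 2846 |

With normal demand, both retailers gain the familiar factor $\sqrt2$. With the other two shapes, both lose. The apprehensive ratios in the last two rows, $1.034$ and $1.418$, are $C_s(\varepsilon)$ and $C(\varepsilon)$. No pair of independent log-concave markets in the corresponding class does worse.

## 4 Conclusions

The pooling principle of the classical newsvendor model holds only in part for one-shot retailers. For independent symmetric log-concave demands, the apprehensive retailer is protected exactly when the range of demand includes every value whose density is at least $\alpha^*\approx0.2847$ times the maximum. For two independent log-concave markets, we have determined the largest possible loss at every cut-off, with and without symmetry. The underlying inequalities also apply to the width of any convolution of two log-concave profiles.

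Two problems remain open. For three or more markets, we have not found the best constant when $\alpha>\alpha^*$ or when symmetry is dropped. For the passive retailer, Theorem 3.1 does not settle the cut-offs with $\varepsilon\le\alpha^*<\varepsilon+(1-\varepsilon)\tau^2$, and it does not cover markets of different shapes.
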